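# Multi-weighting without monotonicity: the exact worst-case FDR

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-weighted procedure uses one vector of $p$-value weights for each possible number of rejections. The usual finite-sample theory assumes that the threshold of a hypothesis never decreases with this number, although the algorithms run without that condition. We determine the effect of dropping it on the false discovery rate (FDR), when the null $p$-values are uniform, independent, and independent of the others. First, the supremum of the step-up FDR over all numbers of hypotheses, weight matrices and alternatives is the value of an explicit optimal stopping problem. For the linear procedure at nominal level $\alpha$, it equals $\kappa\sqrt\alpha+O(\alpha)$, with $\kappa\approx0.765$. Second, the linear step-down procedure has FDR at most $2\alpha$, and the factor 2 is sharp as $\alpha\to0$. Third, the step-up procedure recovers level $\alpha$ for all weight matrices if the rejection volume $r$ in its thresholds is replaced by a suitable $r-(1+o(1))\sqrt{2r\log r/\alpha}$, and the leading constant of this correction cannot be reduced. Finally, for a fixed number of groups of hypotheses, we give a single deterministic weight matrix that nearly matches the number of rejections of every group-weighted Benjamini–Hochberg procedure of slightly smaller level, once this number is large.

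## 1 Introduction

### 1.1 Generalities

The linear step-up procedure of Benjamini and Hochberg [2] controls the false discovery rate (FDR) of $m$ independent tests. It keeps this property when the $p$-values are divided by fixed weights of average one [8].

The best weights depend on how many hypotheses will eventually be rejected. Roquain and van de Wiel [13, 14] therefore proposed to supply a whole *weight matrix* $\mathbf W=(w_i(r))_{i,r}$, with one column for each rejection volume $r$. At volume $r$, their linear *multi-weighted* procedures compare the $p$-value $p_i$ with the threshold $\Delta(i,r)=\alpha w_i(r)r/m$.

### 1.2 The monotonicity problem

All the FDR theorems of [13, 14] assume that

$$r\mapsto\Delta(i,r)\ \text{ is nondecreasing for every } i. \tag{M}$$

This is condition (9) of [13]. The same nesting is built into the later work on heterogeneous tests [5] and on compound $p$-values [1].

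Condition (M) holds when all the columns are optimized for the same smooth, strictly concave alternatives. Nothing guarantees it when the columns come from different guesses, for instance a larger effect size for a larger volume, or when they are rounded or regularized separately. The algorithms of [13] do not need it, since they examine one column at a time. This raises the question studied here: *what is the FDR of a multi-weighted procedure whose weight matrix is arbitrary?*

The known bounds do not answer it. Under (M) and independence, the linear step-up procedure is the Benjamini–Hochberg procedure applied to independent compound $p$-values. Its FDR is then at most $1.93\alpha$, by a theorem of Barber and Samworth [1]. Without (M), this reduction is lost. The bound $\alpha m^{-1}\sum_i\max_r w_i(r)$ from [13, Theorem 3.3] extends to arbitrary matrices by the method of [3], but it can be as large as $\alpha m$. Durand [6] replaces (M) by monotonicity of the total count of $p$-values below their thresholds, and obtains asymptotic results for a fixed number of groups.

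### 1.3 Contributions of the paper

We work under independence, as made precise in Section 2.1. Our main result gives the exact worst-case FDR of the multi-weighted step-up procedure, for every level and every shape of the thresholds (Theorem 3.1). In the linear case it is asymptotic to $\kappa\sqrt\alpha$ as $\alpha\to0$, with $\kappa\approx0.765$ (Theorem 3.2). Thus the FDR still tends to zero with $\alpha$, uniformly in $m$, but no bound of the form $C\alpha$ holds. At $\alpha=0.05$, nine Gaussian tests are enough to produce an FDR above $0.16$.

The linear step-down procedure behaves differently: it loses at most a factor 2, and this factor is sharp as $\alpha\to0$ (Theorem 3.5).

The exact formula also characterizes the corrections that make the step-up procedure valid for all weight matrices. We construct one whose relative cost vanishes at large volumes, and we prove that its leading constant is optimal (Theorem 4.2).

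Finally, we show that dropping (M) has a benefit. With $G$ groups of equal size and large rejection numbers, one non-monotone matrix competes with all group-weighted procedures run at any fixed level below $\alpha$. Under (M), thresholds no larger than the linear ones cannot do so beyond level $\alpha/G$ (Theorem 5.1).

The step-up bound combines Harris' inequality [9] with backward induction [4]. Comparing a dependent stopping problem with an independent one is a classical idea; see Rinott and Samuel-Cahn [12] for negatively dependent rewards. We are not aware of an earlier use of it for the FDR. The step-down proof follows the leave-one-out approach of [7, 13].

Section 2 sets the notation and Section 3 states the FDR bounds. Section 4 treats the correction and Section 5 the application to groups. Section 6 discusses the scope of the results. Proofs are in Section 7, with two technical lemmas in the appendix.

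## 2 Preliminaries

### 2.1 Setting

We observe $p$-values $p_1,\dots,p_m\in[0,1]$, and $\mathcal H_0\subset\{1,\dots,m\}$ indexes the true null hypotheses. Our distributional assumption is the following.

**(I)** The $p_i$, $i\in\mathcal H_0$, are uniform on $[0,1]$, mutually independent, and independent of $(p_i)_{i\notin\mathcal H_0}$.

The joint distribution of the other $p$-values is arbitrary. A procedure with rejection set $R$ has

$$\mathrm{FDR}(R)=\mathbb E\left[\frac{|R\cap\mathcal H_0|}{|R|\vee1}\right].$$

Throughout, $\alpha\in(0,1)$, $0/0=0$ and $x/0=\infty$ for $x>0$. We write $\Pi_\lambda$ for a Poisson variable of mean $\lambda$.

### 2.2 Multi-weighted procedures

A *weight matrix* is a deterministic array $\mathbf W=(w_i(r))_{1\le i,r\le m}$ of nonnegative numbers with $\sum_i w_i(r)=m$ for each $r$. A *shape function* is any map $\beta:\{1,2,\dots\}\to[0,\infty)$. Put

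$$\Delta(i,r)=\alpha w_i(r)\beta(r)/m,\qquad L(r)=\{i: p_i\le\Delta(i,r)\},\qquad L(0)=\emptyset .$$

Choosing column $r$ amounts to sharing the budget $\alpha\beta(r)$ among the $m$ thresholds. We say that column $r$ *succeeds* if $|L(r)|\ge r$. Let

$$\hat r=\max\{0\le r\le m: |L(r)|\ge r\},\qquad \tilde r=\max\{0\le r\le m: |L(s)|\ge s\text{ for all }s\le r\}.$$

**Definition 2.1** The step-up procedure $\mathbf{SU}(\beta,\mathbf W)$ rejects the $\hat r$ hypotheses with the smallest values of $p_i/w_i(\hat r)$. The step-down procedure $\mathbf{SD}(\beta,\mathbf W)$ rejects the $\tilde r$ hypotheses with the smallest values of $p_i/w_i(\tilde r)$. Ties are broken by index. When $\beta(r)=r$, we write $\mathbf{LSU}(\mathbf W)$ and $\mathbf{LSD}(\mathbf W)$.

The step-up procedure is Algorithm 2.4 of [13]. Under (M), the two procedures reject exactly $L(\hat r)$ and $L(\tilde r)$, and both agree with the definitions of [13].

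**Remark 2.2** Without (M), the set $L(\hat r)$ may have more than $\hat r$ elements, and one might prefer to reject all of them. Our FDR upper bounds hold for every measurable $R\subset L(\hat r)$ with $|R|\ge\hat r$, and likewise with $\tilde r$ in the step-down case. The lower bounds refer to Definition 2.1, except Example 3.3, which covers both conventions.

## 3 FDR bounds for arbitrary weight matrices

### 3.1 Step-up case

Let $\mathcal B(\lambda)$ be the class of finite sums of independent Bernoulli variables with total mean at most $\lambda$. For $v\in[0,1]$, define

$$T_r(v)=\sup_{N\in\mathcal B(\alpha\beta(r))}\mathbb E\left[v\vee\Big(\frac Nr\wedge1\Big)\right],\qquad v_0=0,\qquad v_r=T_r(v_{r-1}). \tag{1}$$

The sequence $(v_r)$ is nondecreasing and bounded by 1. Denote its limit by $v_\infty$.

**Theorem 3.1** *Fix $\alpha$ and a shape function $\beta$. Under (I), every weight matrix satisfies*

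$$\mathrm{FDR}(\mathbf{SU}(\beta,\mathbf W))\le v_m .$$

*Moreover, the supremum of this FDR over all $m$, all weight matrices, all $\mathcal H_0$ and all distributions satisfying (I) equals $v_\infty$. It is unchanged if all the $p$-values are required to be mutually independent.*

See Section 7.1 for the proof. The recursion describes a game. An adversary examines the volumes $r=m,m-1,\dots$ in turn. At each volume it sees a fresh count $N$ of true nulls below their thresholds. It may stop and collect $(N/r)\wedge1$, or continue and collect $v_{r-1}$ on average.

This strategy can be encoded in a fixed weight matrix, by using the false nulls to decide how many true nulls each column needs in order to succeed. Harris' inequality shows that letting several columns share true nulls cannot do better.

To evaluate $v_\infty$ in the linear case, introduce the rescaled Dawson integral

$$D(x)=e^{-x^2/2}\int_0^x e^{s^2/2}\,ds,\qquad \kappa=\max_{x\ge0}D(x)\approx0.765 .$$

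**Theorem 3.2** *There is a universal constant $C$ such that, for $\beta(r)=r$ and all $\alpha\in(0,1)$,*

$$|v_\infty-\kappa\sqrt\alpha|\le C\alpha .$$

See Section 7.2 for the proof. The leading term is reached by a simple configuration.

**Example 3.3** Let $K<1/\alpha$ be a positive integer, $m=2K-1$ and $\mathcal H_0=\{1,\dots,K\}$. Fix a small $\eta>0$. In column $r\le K$, give the threshold $\eta$ to $r-1$ false nulls, and give the remaining budget $\alpha r-(r-1)\eta$ to hypothesis $r$. In each column $r>K$, put all the weight on one hypothesis, so that the column fails almost surely.

Take independent one-sided Gaussian tests. Let the nonzero means tend to infinity, and then let $\eta\to0$. In the limit, column $r\le K$ succeeds if and only if $p_r\le\alpha r$. In that case $L(r)$ has exactly $r$ elements, one of which is a true null. The FDR of $\mathbf{LSU}(\mathbf W)$ therefore tends to

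$$\alpha\sum_{r=1}^K\prod_{s=r+1}^K(1-\alpha s).$$

For $\alpha=0.05$ and $K=5$, this equals $0.16595$. For $K=\lfloor x/\sqrt\alpha\rfloor$ with $x>0$ fixed, a Riemann sum shows that it is asymptotic to $D(x)\sqrt\alpha$ as $\alpha\to0$.

**Remark 3.4** In the linear case, the supremum in (1) can be removed at a very small cost. Put $v'_1=\alpha$ and $v'_r=\mathbb E[v'_{r-1}\vee((\Pi_{\alpha r}/r)\wedge1)]$ for $r\ge2$. Lemma A.1 gives

$$0\le v_\infty-v'_\infty\le\sum_{r\ge2}\frac{(\alpha r)^{r+1}}{r\,(r+1)!}.$$

At $\alpha=0.05$ the right-hand side is below $10^{-4}$, and numerical evaluation gives $v_\infty\approx0.21$.

### 3.2 Step-down case

With the convention $w_i(m+1)=w_i(m)$, let

$$\gamma_1(\mathbf W)=\max_{1\le r\le m}\frac1m\sum_{i=1}^m\max\{w_i(r),w_i(r+1)\}\in[1,2].$$

**Theorem 3.5** *Assume (I), and let $\mathbf W$ be any weight matrix.*

*(i) $\mathrm{FDR}(\mathbf{LSD}(\mathbf W))\le2\alpha$. For $\alpha\le1/2$ and $m=3$, the supremum of this FDR over weight matrices, sets $\mathcal H_0$ and distributions satisfying (I) is at least $2\alpha(1-\alpha)$.*

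*(ii) With the corrected weights $\widetilde w_i(r)=w_i(r)/(1+\alpha w_i(r)r/m)$ of [13, Theorem 3.2], we have $\mathrm{FDR}(\mathbf{LSD}(\widetilde{\mathbf W}))\le\alpha\gamma_1(\mathbf W)$.*

See Section 7.3 for the proof. It charges all false rejections to two columns only: the last one passed and the one that stops the procedure. In particular, violations of (M) do not accumulate. By (ii), the corrected procedure has FDR at most about $\alpha$ whenever neighbouring columns are close, however far apart the first and last columns are.

## 4 Choice for the shape function

Call $\beta$ *valid at level $\alpha$* if $\mathrm{FDR}(\mathbf{SU}(\beta,\mathbf W))\le\alpha$ for every $m$, every weight matrix and every model satisfying (I). By Theorem 3.1, this holds if and only if $v_\infty\le\alpha$.

Multiplicative corrections are expensive. By Theorem 3.2 applied at level $c\alpha$, the supremum of the constants $c$ for which $\beta(r)=cr$ is valid is asymptotic to $\alpha/\kappa^2$ as $\alpha\to0$. We obtain much larger thresholds at large volumes by spending the level gradually along the recursion.

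Let $\nu=(\nu_r)_{r\ge1}$ be a probability distribution. Put $a_0=0$ and $a_r=\alpha(\nu_1+\dots+\nu_r)$. Define $\beta_\nu(r)$ as the solution $b\ge0$ of

$$\mathbb E\left(\frac{\Pi_{\alpha b}}r-a_{r-1}\right)_+=\alpha\nu_r. \tag{2}$$

The left-hand side increases strictly and continuously from 0 to $\infty$, so the solution exists and is unique.

**Corollary 4.1** *For every $\nu$, the shape function $\beta_\nu$ is valid at level $\alpha$.*

Let $\beta^*$ be the shape function obtained from $\nu_r=r^{-1/2}-(r+1)^{-1/2}$.

**Theorem 4.2** *Fix $\alpha$. As $r\to\infty$,*

$$\beta^*(r)=r-(1+o(1))\sqrt{2r\log r/\alpha}.$$

*Conversely, every shape function $\beta$ that is valid at level $\alpha$ satisfies*

$$\limsup_{r\to\infty}\frac{r-\beta(r)}{\sqrt{2r\log r/\alpha}}\ge1 .$$

Both statements are proved in Section 7.4. The FDR control holds for every $m$; only the description of $\beta^*$ is asymptotic. The correction is substantial at moderate volumes: for $\alpha=0.05$ and $r=10^4$, its leading term is about 19% of $r$.

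## 5 Application: weighting without a prior guess

Without (M), neighbouring columns can try unrelated guesses, and the step-up algorithm itself selects among them.

Suppose that the hypotheses are partitioned into $G\ge2$ nonempty groups $S_1,\dots,S_G$. The weight vectors that are constant on groups are those of the form

$$w_i^q=mq_g/|S_g|,\qquad i\in S_g,$$

where $q$ is a probability vector on $\{1,\dots,G\}$. Let $k_{\alpha'}(q)$ be the number of rejections of the Benjamini–Hochberg procedure at level $\alpha'$ with the fixed weights $\mathbf w^q$.

List the nonzero vectors of $\{0,1,2,\dots\}^G$ as $z^{(1)},z^{(2)},\dots$, in nondecreasing order of their coordinate sum $|z|$. Let $\mathbf W^\circ$ be the weight matrix whose $r$-th column is $\mathbf w^q$ with $q=z^{(r)}/|z^{(r)}|$. It uses neither the data nor a guess of the alternatives. By Corollary 4.1, $\mathbf{SU}(\beta^*,\mathbf W^\circ)$ has FDR at most $\alpha$ under (I).

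**Theorem 5.1** *Fix $\alpha$ and $G\ge2$.*

*(i) For each $\varepsilon\in(0,1)$ there is $k_0=k_0(\alpha,G,\varepsilon)$ such that, for every $m$, every partition and every vector of $p$-values,*

$$|\mathbf{SU}(\beta^*,\mathbf W^\circ)|\ge(1-\varepsilon)\max_q k_{(1-\varepsilon)\alpha}(q)-k_0 .$$

*(ii) Suppose that the groups have equal sizes, that $\beta(r)\le r$ for all $r$, and that $(\beta,\mathbf W)$ satisfies (M). Let $\alpha/G<\alpha'<1$ and*

$$\delta=G^{-1}\min\{1-\alpha/(G\alpha'),\ 1-\alpha\}.$$

*For every integer $1\le k\le\delta m$, there is a vector of $p$-values for which $\max_q k_{\alpha'}(q)\ge k$ while $\mathbf{SU}(\beta,\mathbf W)$ rejects nothing.*

See Section 7.5 for the proof. The boundary $\alpha/G$ in (ii) is exact. Indeed, $w^q_i\le G$ for equal groups, so the unweighted Benjamini–Hochberg procedure at level $\alpha$ dominates every group-weighted procedure at level $\alpha/G$. For this criterion, monotone matrices thus bring nothing over uniform weights, while non-monotone matrices gain a factor arbitrarily close to $G$ in the level.

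Group weights can also be learned from the $p$-values, with asymptotic guarantees [6] or with finite-sample guarantees based on cross-weighting and censoring [11]. Theorem 5.1 shows that, at large volumes, a deterministic matrix is already able to adapt. It compares numbers of rejections, and we make no claim that it outperforms those methods in practice.

## 6 Discussions and conclusion

### 6.1 Discussion: positive dependence

Independence cannot be replaced by positive regression dependence (PRDS) in Theorem 3.1. Take $m=K(K+1)/2$ true nulls, in blocks of sizes $1,\dots,K$. Let the $p$-values be equal within blocks and independent across blocks, which is a PRDS model.

Spread column $r\le K$ evenly over block $r$, and concentrate each remaining column on one hypothesis. The first $K$ columns of the linear procedure then succeed independently, each with probability $\alpha$. Hence $\mathrm{FDR}(\mathbf{LSU}(\mathbf W))=1-(1-\alpha)^K$, which tends to 1.

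### 6.2 Conclusion

Under independence, condition (M) has very different roles in the two algorithms. For the linear step-up procedure, it separates a worst-case FDR of order $\alpha$ from one of order $\sqrt\alpha$. For the linear step-down procedure, the FDR stays below $2\alpha$ without it.

We have not determined the exact step-down supremum at a fixed level; for $\alpha\le1/2$ it lies between $2\alpha(1-\alpha)$ and $2\alpha$. Also, our lower bounds choose the positions of the false nulls. The upper bounds carry over to random effects models by conditioning, but they may be improvable there.

## 7 Proofs

### 7.1 Proof of Theorem 3.1

We use Harris' inequality [9] in the following form. If $U$ has independent real coordinates, and $f,g$ are bounded measurable functions with $f$ coordinatewise nonincreasing and $g$ coordinatewise nondecreasing, then

$$\mathbb E[f(U)g(U)]\le\mathbb E f(U)\,\mathbb E g(U).$$

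**Upper bound.** Condition on $(p_i)_{i\notin\mathcal H_0}$. By (I), the null $p$-values remain independent and uniform. Put

$$N_r=|L(r)\cap\mathcal H_0|,\qquad Y_r=(N_r/r)\wedge1,\qquad Y_0=0 .$$

Then $N_r\in\mathcal B(\alpha\beta(r))$, and the false discovery proportion is at most $Y_{\hat r}$.

Both $Y_r$ and $\hat r$ are nonincreasing in each $p$-value; this does not require (M). Hence $\mathbf 1\{\hat r\le r\}$ is nondecreasing in each $p$-value. For $1\le r\le m$, Harris' inequality gives

$$\begin{aligned}
\mathbb E[Y_r\mathbf 1\{\hat r=r\}]+v_{r-1}\mathbb P(\hat r\le r-1)
&\le\mathbb E[(v_{r-1}\vee Y_r)\mathbf 1\{\hat r\le r\}]\\
&\le\mathbb E[v_{r-1}\vee Y_r]\;\mathbb P(\hat r\le r)\\
&\le v_r\,\mathbb P(\hat r\le r).
\end{aligned}$$

Summing over $r$ yields $\mathbb E Y_{\hat r}\le v_m$. It remains to integrate over the non-null $p$-values.

**Lower bound.** Fix $K\ge1$ and $\varepsilon>0$, and write $\lambda_r=\alpha\beta(r)$. Choose disjoint finite sets $I_1,\dots,I_K$ of true nulls, and numbers $t_i\in[0,1]$, such that the variables

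$$N_r=\sum_{i\in I_r}\mathbf 1\{p_i\le t_i\}\in\mathcal B(\lambda_r),\qquad Y_r=(N_r/r)\wedge1$$

satisfy $\mathbb E[v_{r-1}\vee Y_r]>v_r-\varepsilon$. If $\lambda_r=0$, take $I_r=\emptyset$. If $\lambda_r>0$, we may assume by continuity that $\sum_{i\in I_r}t_i<\lambda_r$.

Let $u_0=0$ and $u_r=\mathbb E[u_{r-1}\vee Y_r]$. By induction, $u_K\ge v_K-K\varepsilon$. Set

$$g_r=\min\{r,\lfloor ru_{r-1}\rfloor+1\}\in\{1,\dots,r\}.$$

We have $Y_r\ge u_{r-1}$ on $\{N_r\ge g_r\}$ and $Y_r\le u_{r-1}$ on its complement. Therefore

$$u_r=\mathbb E[Y_r\mathbf 1\{N_r\ge g_r\}]+u_{r-1}\mathbb P(N_r<g_r). \tag{3}$$

Add two families of false nulls. The first has $K$ members, with $p$-values equal to a constant $\eta>0$. The second has more than $\max_{r\le K}\lambda_r$ members, with $p$-values equal to 1. All the $p$-values are then mutually independent. For $r\le K$ with $\lambda_r>0$, define column $r$ as follows:

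- each $i\in I_r$ receives the threshold $t_i$;
- exactly $r-g_r$ members of the first family receive the threshold $\eta$;
- the remaining budget is divided equally among the second family;
- all other thresholds are zero.

For small $\eta$ the remaining budget is nonnegative, and the thresholds of the second family are below 1. In every other column, put all the weight on one hypothesis. Such a column fails almost surely, since either its budget is zero or $|L(r)|\le1<r$.

Almost surely, $\hat r$ is thus the largest $r\le K$ with $N_r\ge g_r$, or 0 if there is none. Within $L(r)$, the ratio $p_i/\Delta(i,r)$ is almost surely below 1 for the true nulls and equals 1 for the false nulls. The true nulls are therefore rejected first, and the false discovery proportion is exactly $Y_{\hat r}$.

The $N_r$ are independent, so iterating (3) gives $\mathbb E Y_{\hat r}=u_K\ge v_K-K\varepsilon$. Let $\varepsilon\to0$ and then $K\to\infty$. ∎

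### 7.2 Proof of Theorem 3.2

All implied constants are universal. Since $v_\infty\in[0,1]$, it suffices to treat small $\alpha$.

The function $D$ is positive on $(0,\infty)$ and tends to 0 at both ends. It satisfies $D'=1-xD$ and $D''=-D-xD'$. Every critical point is therefore a strict local maximum. Consequently there is exactly one, say $x_*$, and $\kappa=1/x_*$.

The function $h(x)=D(x\wedge x_*)$ satisfies $h'=(1-xh)_+$, and $h'$ is Lipschitz. Put $u_r=\sqrt\alpha\,h(r\sqrt\alpha)$. Taylor's formula and the bound $u_{r-1}\le\kappa\sqrt\alpha$ give

$$u_r=u_{r-1}+\alpha(1-ru_{r-1})_++O(\alpha^{3/2}). \tag{4}$$

Let $K=\lceil x_*/\sqrt\alpha\rceil$, and take $\alpha$ small enough that $e\alpha K\le1/2$. For $r\ge K$ we have $u_r=\kappa\sqrt\alpha\ge1/K$. Each $T_r$ is 1-Lipschitz, so

$$|v_\infty-\kappa\sqrt\alpha|\le\sum_{r\ge1}|T_r(u_{r-1})-u_r| . \tag{5}$$

**Terms with $r\le K$.** For $u\in[0,1]$ and $N\in\mathcal B(\alpha r)$,

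$$(N/r-u)_+\le\mathbf 1\{N\ge1\}(1/r-u)_++(N-1)_+/r .$$

Here $\mathbb P(N\ge1)\le\alpha r$, and $\mathbb E(N-1)_+\le(\alpha r)^2/2$ by Lemma A.1. For a lower bound on $T_r(u)$, take a single Bernoulli variable of mean $\alpha r\le1$. Together these give

$$0\le T_r(u)-u-\alpha(1-ru)_+\le\alpha^2r/2 .$$

By (4), each of the first $K$ terms of (5) is $O(\alpha^{3/2})$. Their sum is $O(\alpha)$.

**Terms with $r>K$.** Let $u=\kappa\sqrt\alpha$, and let $k\ge1$ be the integer with $kK<r\le(k+1)K$. Then $ru\ge k$. By Lemma A.1 and the inequality $(k+1)^k\le e^k(k+1)!$,

$$0\le T_r(u)-u\le\frac{\mathbb E(\Pi_{\alpha r}-k)_+}r\le\frac{\alpha(\alpha r)^k}{(k+1)!}\le\alpha(e\alpha K)^k .$$

These terms sum to at most $\alpha K\sum_{k\ge1}(e\alpha K)^k\le2e\alpha^2K^2=O(\alpha)$. ∎

### 7.3 Proof of Theorem 3.5

Set $w_i(0)=0$ and $w_i(m+1)=w_i(m)$. Write $\Delta(i,r)=\alpha w_i(r)r/m$ for $0\le r\le m+1$. Column $m+1$ always fails, so $\tau=\tilde r+1$ is the first failing column.

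Fix $i\in\mathcal H_0$ and condition on all the other $p$-values. The effective threshold for $p_i$ in column $r$ is

$$d(r)=\Delta(i,r)\wedge1\ \text{ in (i)},\qquad d(r)=\frac{\Delta(i,r)}{1+\Delta(i,r)}\ \text{ in (ii)}.$$

Let $\tau(u)$ be the value of $\tau$ when $p_i=u\in(0,1]$. The conditional contribution of hypothesis $i$ to the FDR is at most

$$c_i=\int_0^1\frac{\mathbf 1\{u\le d(\tau(u)-1)\}}{\tau(u)-1}\,du .$$

The map $u\mapsto\tau(u)$ is a nonincreasing, left-continuous step function. Hence there are

$$1=b_{-1}>b_0>\dots>b_J=0,\qquad 1\le\tau_0<\dots<\tau_J,$$

such that $\tau(u)=\tau_j$ on $(b_j,b_{j-1}]$. Let $\ell_j=b_{j-1}-b_j$. For $j<J$, column $\tau_j$ succeeds at $u=b_j$ and fails immediately above it. Thus

$$b_j=d(\tau_j)\ \text{ for }j<J,\qquad b_J=0\le d(\tau_J). \tag{6}$$

**Upper bound in (i).** For $0\le x<y\le1$ and $a\in[0,1]$,

$$\int_x^y(\mathbf 1\{u\le a\}-a)\,du\le(y-x)(1-y).$$

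Indeed, as a function of $a$, the left-hand side is nonpositive on $[0,x]$, nondecreasing on $[x,y]$ and nonincreasing on $[y,1]$.

Apply this on each interval $(b_j,b_{j-1}]$ with $a=d(\tau_j-1)$. The interval $j=0$ contributes at most zero. For $j\ge1$, we have $1-b_{j-1}=\sum_{l<j}\ell_l$, and $\tau_j-1\ge\tau_l$ for every $l<j$. Using (6) in the last step,

$$\begin{aligned}
c_i-\int_0^1\frac{d(\tau(u)-1)}{\tau(u)-1}\,du
&\le\sum_{j=1}^J\frac{\ell_j(1-b_{j-1})}{\tau_j-1}
\le\sum_{0\le l<j\le J}\frac{\ell_j\ell_l}{\tau_l}\\
&=\sum_{l=0}^J\frac{\ell_l\,b_l}{\tau_l}
\le\int_0^1\frac{d(\tau(u))}{\tau(u)}\,du .
\end{aligned}$$

Taking expectations and summing over $i\in\mathcal H_0$ gives

$$\mathrm{FDR}(\mathbf{LSD}(\mathbf W))\le\mathbb E\left[\sum_{i\in\mathcal H_0}\frac{\Delta(i,\tau-1)}{\tau-1}+\sum_{i\in\mathcal H_0}\frac{\Delta(i,\tau)}{\tau}\right]\le2\alpha .$$

**Lower bound in (i).** Let $m=3$, $\mathcal H_0=\{1,2\}$ and $p_3=\eta\in(0,\alpha)$. Take the three columns of thresholds

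$$(\alpha-\eta,\,0,\,\eta),\qquad(0,\,2\alpha-\eta,\,\eta),\qquad(0,\,0,\,3\alpha).$$

Almost surely, column 1 succeeds and column 3 fails. If $p_2\le2\alpha-\eta$, the rejection set is $\{2,3\}$. Otherwise there is one rejection, which is hypothesis 1 when $p_1<\alpha-\eta$. The FDR is

$$\frac{2\alpha-\eta}2+(1-2\alpha+\eta)(\alpha-\eta),$$

and this tends to $2\alpha(1-\alpha)$ as $\eta\to0$.

**Proof of (ii).** Write $k=\tau_0$, $A=\Delta(i,k-1)$ and $B=\Delta(i,k)$. We claim that

$$c_i\le(1-b_0)\max\Big\{\frac A{k-1},\frac Bk\Big\}. \tag{7}$$

If $J=0$, then $b_0=0$ and $c_i=d(k-1)/(k-1)$, so (7) holds.

If $J\ge1$, then $b_0=B/(1+B)$ by (6). It follows that $b_0=(1-b_0)B$ and $(d(k-1)-b_0)_+\le(1-b_0)(A-B)_+$. Since $\tau(u)-1\ge k$ for $u\le b_0$,

$$c_i\le\frac{(d(k-1)-b_0)_+}{k-1}+\frac{b_0}k\le(1-b_0)\left[\frac{(A-B)_+}{k-1}+\frac Bk\right].$$

The bracket equals $B/k$ if $A\le B$, and is at most $A/(k-1)$ otherwise. This proves (7).

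Now $1-b_0$ is the conditional probability that $\tau=k$. Hence (7) implies

$$\mathbb E c_i\le\frac\alpha m\,\mathbb E\max\{w_i(\tau-1),w_i(\tau)\}.$$

Summing over $i\in\mathcal H_0$ gives the bound $\alpha\gamma_1(\mathbf W)$. ∎

### 7.4 Proofs for Section 4

**Proof of Corollary 4.1.** We show by induction that $v_r\le a_r$. This holds for $r=0$. If it holds for $r-1$, then Lemma A.1 and (2) give

$$v_r\le T_r(a_{r-1})\le a_{r-1}+\mathbb E\big(\Pi_{\alpha\beta_\nu(r)}/r-a_{r-1}\big)_+=a_r .$$

Since $a_r\le\alpha$, Theorem 3.1 concludes. ∎

**Proof of Theorem 4.2.** For $c>0$ and large $r$, put

$$\lambda_r(c)=\alpha r-c\sqrt{2\alpha r\log r}.$$

For $\beta^*$, equation (2) reads

$$\mathbb E\big(\Pi_{\alpha\beta^*(r)}-\alpha r+\alpha\sqrt r\big)_+=\alpha r\nu_r=r^{-1/2+o(1)}.$$

By Lemma A.2, the same expectation with Poisson mean $\lambda_r(c)$ is $r^{1/2-c^2+o(1)}$. The expectation increases with the mean. Hence, for any $0<c_1<1<c_2$ and all large $r$,

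$$\lambda_r(c_2)<\alpha\beta^*(r)<\lambda_r(c_1).$$

This is the first assertion.

For the converse, suppose that $\beta$ is valid and that the upper limit is below 1. Then $\alpha\beta(r)\ge\lambda_r(c)$ for some $c\in(0,1)$ and all large $r$. Put $Z_r=(\Pi_{\lambda_r(c)}/r)\wedge1$. By Lemma A.1,

$$v_r\ge\mathbb E[v_{r-1}\vee Z_r].$$

Since $\alpha<1$, Chernoff's bound shows that $\mathbb E(\Pi_{\lambda_r(c)}/r-1)_+$ is exponentially small in $r$. Therefore

$$v_n\ge\mathbb EZ_n\ge\alpha-O\big(\sqrt{\log n/n}\big).$$

Validity and Theorem 3.1 imply $v_{r-1}\le\alpha$. Using Lemma A.2 again,

$$v_r-v_{r-1}\ge\mathbb E(Z_r-\alpha)_+=r^{-1/2-c^2+o(1)} .$$

Summing over $n<r\le2n$ gives

$$v_{2n}\ge\alpha-O\big(\sqrt{\log n/n}\big)+n^{1/2-c^2+o(1)}.$$

Because $1/2-c^2>-1/2$, this exceeds $\alpha$ for large $n$, a contradiction. ∎

### 7.5 Proof of Theorem 5.1

**Part (i).** Fix $q$ and let $k=k_{(1-\varepsilon)\alpha}(q)$. It suffices to prove that $\hat r\ge(1-\varepsilon)k$ whenever $k$ exceeds a constant depending only on $\alpha$, $G$ and $\varepsilon$.

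There are $M_n=\binom{n+G}G-1$ listed vectors with $|z|\le n$. Choose $n$ with $M_n\le k<M_{n+1}$; for large $k$ we have $n>G$. The integers $\lceil(n-G)q_g\rceil$ sum to at most $n$. Hence some listed vector $z^{(r)}$ satisfies

$$|z^{(r)}|=n,\qquad z^{(r)}_g\ge(n-G)q_g\ \text{ for all }g.$$

Its index obeys $M_{n-1}<r\le M_n\le k\le m$. Since $M_{n-1}/M_{n+1}\to1$, we have $r/k\to1$ as $k\to\infty$, uniformly in $q$. Also $\beta^*(r)/r\to1$, by Theorem 4.2. For $k\ge k_0(\alpha,G,\varepsilon)$, therefore,

$$r\ge(1-\varepsilon)k\qquad\text{and}\qquad(1-G/n)\beta^*(r)\ge(1-\varepsilon)k .$$

The second inequality gives $\Delta(i,r)\ge(1-\varepsilon)\alpha w_i^qk/m$ for every $i$. So $L(r)$ contains the $k$ hypotheses rejected by the weighted Benjamini–Hochberg procedure. As $k\ge r$, column $r$ succeeds, and $\hat r\ge r\ge(1-\varepsilon)k$.

**Part (ii).** Put $t=\alpha'Gk/m$, so that $t\le1-\alpha$. Let $j(r)$ be the number of indices with $\Delta(i,r)\ge1$. The budget constraint gives $j(r)\le\alpha r$. Define

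$$k'=\max\{1\le r\le m: r\le k+j(r)\},\qquad j=j(k').$$

The number of indices with $\Delta(i,k')\ge t$ is at most

$$j+\frac{\alpha k'-j}t\le j+\frac{\alpha k-(1-\alpha)j}t\le\frac{\alpha k}t=\frac{m\alpha}{G\alpha'} .$$

Some group therefore contains at least $(m/G)(1-\alpha/(G\alpha'))\ge k$ indices with $\Delta(i,k')<t$. Give $k$ of them the $p$-value $t$, and set all the other $p$-values to 1.

If $q$ is concentrated on that group, then $k_{\alpha'}(q)\ge k$. On the other hand, every column of $\mathbf W$ fails. For $1\le r\le k'$, condition (M) gives $|L(r)|=j(r)<r$. For $r>k'$, the definition of $k'$ gives $|L(r)|\le k+j(r)<r$. ∎

## Appendix

### A Technical lemmas

The comparison between Bernoulli sums and Poisson variables in the first lemma is classical; see Hoeffding [10].

**Lemma A.1** *For $N\in\mathcal B(\lambda)$, real $x$ and integer $k\ge0$,*

$$\mathbb E(N-x)_+\le\mathbb E(\Pi_\lambda-x)_+,\qquad\mathbb E(\Pi_\lambda-k)_+\le\frac{\lambda^{k+1}}{(k+1)!}.$$

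*The map $T_r$ is nondecreasing and 1-Lipschitz. With $\lambda=\alpha\beta(r)$ and $v\in[0,1]$,*

$$\mathbb E\big[v\vee((\Pi_\lambda/r)\wedge1)\big]\le T_r(v)\le v+\mathbb E(\Pi_\lambda/r-v)_+ ,$$

*and these two bounds differ by $\mathbb E(\Pi_\lambda/r-1)_+$.*

*Proof.* A convex function $\varphi$ satisfies $\varphi(n)\ge\varphi(0)+n(\varphi(1)-\varphi(0))$ for all integers $n\ge0$. Hence replacing a Bernoulli summand by an independent Poisson variable of the same mean cannot decrease the expectation of a convex function of the sum. Replace the summands one at a time, and then raise the total mean to $\lambda$. This proves the first inequality.

The second follows from $(n-k)_+\le\binom n{k+1}$ and the factorial moments of the Poisson distribution.

The map $T_r$ is a supremum of nondecreasing 1-Lipschitz functions. Its upper bound follows from the first inequality. Its lower bound follows by taking $N$ binomial with parameters $(n,\lambda/n)$ and letting $n\to\infty$. The last assertion is the identity $v\vee y-v\vee(y\wedge1)=(y-1)_+$. ∎

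**Lemma A.2** *Fix $\alpha$ and $c>0$. Let $\lambda_r=\alpha r-c\sqrt{2\alpha r\log r}$ and $x_r=\alpha r+O(\sqrt r)$. Then, as $r\to\infty$,*

$$\mathbb E(\Pi_{\lambda_r}-x_r)_+=r^{1/2-c^2+o(1)} .$$

*Proof.* For the upper bound, use $y_+\le e^{sy}/s$ with $s=c\sqrt{2\log r/(\alpha r)}$. This gives

$$\mathbb E(\Pi_{\lambda_r}-x_r)_+\le s^{-1}\exp\{\lambda_r(e^s-1-s)-s(x_r-\lambda_r)\}.$$

The two terms in the exponent are asymptotic to $c^2\log r$ and $-2c^2\log r$, and $s^{-1}=r^{1/2+o(1)}$.

For the lower bound, consider the integers $n\in[x_r+\sqrt r,\,x_r+2\sqrt r]$. For large $r$ they exceed $\lambda_r$. We have $n!\le e\sqrt n\,(n/e)^n$, and $n\log(n/\lambda)-n+\lambda\le(n-\lambda)^2/(2\lambda)$ whenever $n\ge\lambda$. Hence, uniformly over these integers,

$$\mathbb P(\Pi_{\lambda_r}=n)\ge\frac1{e\sqrt n}\exp\left\{-\frac{(n-\lambda_r)^2}{2\lambda_r}\right\}=r^{-1/2-c^2+o(1)} .$$

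There are at least $\sqrt r-1$ such integers, and each satisfies $n-x_r\ge\sqrt r$. ∎
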